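# Homomorphic Softmax with Asymptotically Optimal Multiplicative Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Training and evaluating classifiers under homomorphic encryption requires a polynomial approximation of softmax on a large cube $[-M,M]^c$. The algorithm of HETAL and its successors have worst-case multiplicative depth of order $\log c\cdot\log M$. In this study, we replace this product by a sum and determine both leading constants. We give a CKKS algorithm on $c$ slots with $\ell_1$ error $\epsilon$ and depth
$$\log_2M+\tfrac12\log_2c+O\big((\log\log cM)^2+\log\log(1/\epsilon)\big).$$
It uses $O(\log(cM/\epsilon))$ homomorphic operations, including rotations, and $O(\log(cM/\epsilon))$ bits of precision. For $M\ge\ln(10c)$, we prove that every arithmetic circuit for this task, of any size, has depth at least $\log_2M+\frac12\log_2c-\log_2\log_2c-O(1)$.

## 1. Introduction

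The CKKS scheme (Cheon et al., 2017) lets a server evaluate polynomials on encrypted vectors. Its main cost is multiplicative depth, which determines how often ciphertexts must be bootstrapped. Softmax is expensive in this setting because its denominator ranges over an exponentially large interval. Both the range $M$ and the dimension $c$ matter: logits grow during training, and language models have long softmax rows.

HETAL (Lee et al., 2023) subtracts an approximate maximum and then applies the domain extension polynomials of Cheon et al. (2022). Its main theorem turns an approximation with error $\epsilon$ on a small cube into one with $\ell_\infty$ error $\beta+\epsilon$ on a large cube. The term $\beta$ does not decrease with $\epsilon$. Moreover, the maximum takes $\log c$ successive comparisons, each over the whole input range.

Cho et al. (2024) avoided the maximum by alternating normalization and squaring. They proved depth $(1+o(1))\log c\log M$, and heuristically obtained the same figure for HETAL. COAST (Li et al., 2026) subtracts a coarse log-sum-exp computed on a binary tree. Its depth is $O(\log c)$ for fixed polynomial degrees, but on a full cube the degree at every tree level grows with $M$. Thus each method pays for one parameter once per bit of the other.

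We show that it suffices to pay for each parameter once. Our contributions are the following.

- We approximate softmax on all of $[-M,M]^c$ to any $\ell_1$ error, with no term $\beta$. For inverse-polynomial error, the depth is $(1+o(1))\log_2(M\sqrt c)$, and both the operation count and the precision are $O(\log cM)$.
- We give an encoding of real numbers that is computed once, in depth about $\log_2M$. Encoded numbers can be averaged, and they can be compared in doubly logarithmic depth.
- We show how to merge $F$ encoded numbers into an encoding of their approximate log-sum-exp in depth about $\frac12\log_2F$.
- We prove a lower bound showing that neither leading constant can be reduced.

## 2. Preliminaries

### 2.1 Softmax and log-sum-exp

We write $\log$ for $\log_2$ and $\mathbf e(\theta)=\exp(\sqrt{-1}\,\theta)$. Let $\mathsf{LSE}(\mathbf x)=\ln\sum_ie^{x_i}$, so that $\mathsf{Softmax}(\mathbf x)_i=e^{x_i-\mathsf{LSE}(\mathbf x)}$. The function $\mathsf{LSE}$ is 1-Lipschitz in $\ell_\infty$. If the coordinates are split into blocks, it equals the $\mathsf{LSE}$ of the blockwise values.

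### 2.2 CKKS programs

A *program on $c$ slots* is a fixed sequence of operations on vectors in $\mathbb C^c$. The operations are addition and subtraction (public operands are allowed), slotwise multiplication ($\mathsf{Mult}$), multiplication by a public vector ($\mathsf{CMult}$), rotation, and conjugation.

The *size* counts all operations. The *depth* is the largest number of $\mathsf{Mult}$ and $\mathsf{CMult}$ operations on a path. On real inputs, each output slot of a program of depth $D$ is a polynomial of degree at most $2^D$.

A run has *noise $\nu$* if the input, every public vector, and the result of every operation may be perturbed by at most $\nu$ in each slot. Unless stated otherwise, runs are exact.

### 2.3 Standard routines

**Lemma 2.1.** Let $0<\gamma,\delta\le1/4$. The following slotwise programs exist.

1. $\mathsf{Step}_{\gamma,\delta}$ maps $[-1,1]$ into $[0,1]$. It is at most $\delta$ on $[-1,-\gamma]$ and at least $1-\delta$ on $[\gamma,1]$.
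2. For $Z\in[\gamma,1]$ and $0\le y\le Z$, $\mathsf{Div}_{\gamma,\delta}(y,Z)=(1-\xi)y/Z$, where $\xi\in[0,\delta]$ depends only on $Z$.
3. For $|u|\le1$ with $\operatorname{Re}u\le0$, $\mathsf{Exp}_{n,\delta}(u)$ returns $e^{2^ku}$ within $\delta$ for all $0\le k\le n$.

The first two have size $O(\log(1/\gamma)+\log\log(1/\delta))$. The third has size $O(n+\log(1/\delta))$ and depth $n+O(\log(n+\log(1/\delta)))$.

*Proof.* (1) Following Cheon et al. (2020), iterate $h(y)=(3y-y^3)/2$ and then apply $y\mapsto(1+y)/2$. The map $h$ is an odd increasing bijection of $[-1,1]$. It satisfies $h(y)\ge11y/8$ on $[0,\frac12]$ and $\frac32(1-h(y))\le(\frac32(1-y))^2$ on $[\frac12,1]$.

(2) Goldschmidt's (1964) product $y\prod_{j<n}(1+(1-Z)^{2^j})$ has $\xi=(1-Z)^{2^n}$.

(3) A Taylor polynomial of degree $O(n+\log(1/\delta))$, evaluated in logarithmic depth, gives $e^u$ within $3^{-n}\delta$. Square it $n$ times. Since $|e^{2^ku}|\le1$, each squaring at most triples the error. ∎

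## 3. Algorithm

### 3.1 Softmax approximation

**Theorem 1.** Let $c\ge2$ be a power of two, $M\ge1$, $0<\epsilon\le1/10$, and $\lambda=\log(2cM)$. There is an explicit program $P$ on $c$ slots such that
$$\|P(\mathbf x)-\mathsf{Softmax}(\mathbf x)\|_1\le\epsilon\qquad\text{for all }\mathbf x\in[-M,M]^c.$$
It has size $O(\log(cM/\epsilon))$ and depth at most
$$\log M+\tfrac12\log c+O\big(\log^2\lambda+\log\log(1/\epsilon)\big).$$
For an absolute constant $C$, the error is at most $2\epsilon$ in every run with noise $(\epsilon/cM)^C$.

The proof is in Appendix A. Other dimensions can be padded with entries $-M-\ln(c/\epsilon)$, which receive total probability at most $\epsilon$.

We may assume $M\ge\ln(4c/\epsilon)$ (see Appendix A.2). For a sufficiently small absolute constant $\kappa>0$, put
$$b=\lceil\log M\rceil,\qquad \omega=\frac{\kappa}{\lambda^3},\qquad \omega_k=2^{k-b}\omega,\qquad \delta=\frac{\omega^2}{cM^2}.$$
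Let $T$ be the least power of two with $T\ge\ln c+8$. Put $t=\lceil\log(b+1)\rceil$ and $g=t+2\log T+1$.

### 3.2 Encoding and comparison

An *$\eta$-code* of a real number $a$ is a tuple
$$\langle a\rangle=(a/M;\,z_0,\dots,z_b),\qquad |z_k-\mathbf e(\omega_ka)|\le\eta.$$
We call the $z_k$ its *phases*. For a public real $\tau$, we obtain an $\eta$-code $\langle a+\tau\rangle$ by adding $\tau/M$ to the first entry and multiplying each $z_k$ by $\mathbf e(\omega_k\tau)$.

Given codes with phases $z_k$ and $z'_k$, let $s_k=\operatorname{Im}(z_k\overline{z'_k})$ and $q_k=\frac12(1+\operatorname{Re}(z_k\overline{z'_k}))$. Define
$$G=\sum_{k=0}^bs_k\prod_{j<k}q_j,\qquad \mathsf{Cmp}_\delta(\langle a\rangle,\langle a'\rangle)=\mathsf{Step}_{\omega/(128\lambda),\,\delta}\Big(\frac G{2\lambda}\Big).\tag{1}$$
At low frequencies, $s_k$ has the sign of $a-a'$, up to the error in the phases. The products suppress the frequencies at which the phase has wrapped around. Since $G$ has degree only $O(\log M)$ in the phases and their conjugates, the comparison is shallow.

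### 3.3 Merging codes

A *pair merge* returns the entrywise combination
$$w\langle a\rangle+(1-w)\langle a'\rangle,\qquad w=\mathsf{Cmp}_\delta(\langle a\rangle,\langle a'\rangle).\tag{2}$$
The result is again a code, so the encoding never has to be repeated.

A *group merge* takes $\langle a_1\rangle,\dots,\langle a_F\rangle$ and treats each $a_i+\tau$, for integers $0\le\tau<T$, as a candidate for their log-sum-exp. It computes
$$S_{i\tau}=\sum_{j=1}^F\sum_{\rho=0}^{T-1}e^{-\rho}\,\mathsf{Cmp}_\delta(\langle a_j\rangle,\langle a_i+\tau-\rho\rangle).\tag{3}$$
This number lies in $[0,2F]$, and it falls below a constant when the candidate is large enough. A Chebyshev polynomial of degree about $\sqrt F$ detects this. Let $N$ be the least power of two with $N\ge\sqrt F$, and let $C_N$ be the Chebyshev polynomial of degree $N$. Put
$$\psi_{i\tau}=\mathsf{Step}_{1/48,\,\delta}\Big(\frac13\Big[C_N\Big(1+\frac{1/4-S_{i\tau}}{N^2}\Big)-\frac{17}{16}\Big]\Big),\qquad w_{i\tau}=e^{-\tau}\psi_{i\tau}.\tag{4}$$

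The sum $W=\sum_{i,\tau}w_{i\tau}$ lies in $[e^{-5}/4,A]$ for an absolute constant $A$ (Lemma A.4). Normalization is therefore cheap, however many inputs are tied. With $\gamma=e^{-5}/(4A)$, the merge returns
$$\sum_{i,\tau}\mathsf{Div}_{\gamma,\delta}(w_{i\tau}/A,\,W/A)\,\langle a_i+\tau\rangle.\tag{5}$$

A group merge needs spare slots. Pair merges free the first of these, and afterwards the group size can be squared in each round. Below, $E=O(\log\lambda)$ is the public bound from Lemma A.5.

**Algorithm 1: Softmax approximation**

**Input:** $\mathbf x\in[-M,M]^c$.

1. Compute all codes $\langle x_i\rangle$ with $\mathsf{Exp}_{b,\omega^2}(\sqrt{-1}\,\omega_0x_i)$.
2. Perform $\min(g,\log c)$ rounds of pair merges.
3. Perform rounds of group merges with $F=2,4,16,256,\dots$ until one code remains. The last round may use a smaller $F$.
4. Shift this code by $E/2$, and call the result $\langle a\rangle$.
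5. Put $\alpha=\epsilon e^{-E}/(8c)$, $B=\ln(1/\alpha)$, and $\delta'=\alpha\omega/M$. Compute
$$\chi_i=\mathsf{Cmp}_{\delta'}(\langle x_i\rangle,\langle a-B-1\rangle),\qquad y_i=-B+\chi_i\,(x_i-a+B).$$
6. Let $v_i$ be the last output of $\mathsf{Exp}_{n,\alpha}(y_i/2^n)$, where $n=\lceil\log(B+2)\rceil$.

**Output:** $\mathsf{Div}_{e^{-E}/4,\,\epsilon/2}\big(v_i/2,\ \sum_jv_j/2\big)$ in slot $i$.

### 3.4 Optimality

**Theorem 2.** Let $c\ge2$, $M\ge\ln(10c)$, and $0<\epsilon\le1/10$. A polynomial that approximates $\mathsf{Softmax}(\mathbf x)_1$ within $\epsilon$ on $[-M,M]^c$ has degree
$$\Omega\Big(\frac{M\sqrt c}{\log c}+\log\frac1\epsilon\Big).$$
Hence a program with this accuracy, of any size and on any number of slots, has depth at least
$$\max\big\{\log M+\tfrac12\log c-\log\log c,\ \log\log(1/\epsilon)\big\}-O(1).$$

The proof is in Appendix B. For $M\ge\ln(10c)$, the depth in Theorem 1 is therefore optimal up to a constant factor for every $\epsilon$. It is optimal up to a factor $1+o(1)$ whenever $\log\log(1/\epsilon)=o(\log cM)$. Since size is at least depth, the size is also optimal up to a constant factor when $\epsilon\ge(cM)^{-O(1)}$.

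## 4. Related Work

**Softmax approximation.** Cho et al. (2024, Theorem 1.1) use $(1+o(1))\log c\log M$ levels and $O(\sqrt{c\log c}\,\log M)$ multiplications for $M\ge\log c$. Their proved bound on the precision loss is about $\frac12\log c\log M$ bits. For inverse-polynomial error, Theorem 1 makes all three quantities $O(\log c+\log M)$. They also study level usage amortized over many ciphertexts, which we do not address.

Shifting and then clipping the input follows HETAL. Shifting by a coarse log-sum-exp, whose errors add along a tree and cancel in the final division, is also the design of COAST, the closest work to ours. Its nodes approximate a log-cosh function, which is within a constant of an absolute value. Bounded error on the full range therefore needs degree $\Omega(M)$ at each level, and our codes remove this repeated cost. PowerSoftmax (Zimerman et al., 2026) and CGF-Softmax (Park et al., 2026) save depth by evaluating a different function.

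**Encrypted comparison.** Mazzone et al. (2025) compute order statistics with two successive comparisons by comparing all pairs in $c^2$ slots. We use the same all-pairs layout within each group. Squaring the group size to stay within $c$ slots is Valiant's (1975) schedule for parallel maximum finding. Representing a number by phases at dyadic frequencies is familiar from phase estimation (Kitaev, 1995), and we evaluate (1) with the carry-lookahead operation (Ladner & Fischer, 1980). The weights in (4) are modeled on the Gumbel-max representation of softmax.

**Approximate degree.** The Chebyshev test in (4) is the approximation of OR due to Nisan & Szegedy (1994). The main term of Theorem 2 follows by reduction from results of Ben-David et al. (2018) and Paturi (1992).

## 5. Conclusion

For $M\ge\ln(10c)$ and inverse-polynomial error, the multiplicative depth of softmax on $[-M,M]^c$ is $(1+o(1))\log_2(M\sqrt c)$. This depth is attained on $c$ slots with logarithmic size and precision.

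The result is asymptotic. We have not implemented the algorithm or optimized its constants, and we claim no speedup at HETAL's small dimensions. The lower bound concerns arithmetic circuits and does not cover functional bootstrapping or scheme switching.

## References

- Ben-David, S., Bouland, A., Garg, A., and Kothari, R. Classical lower bounds from quantum upper bounds. *FOCS*, 2018. arXiv:1807.06256.
- Cheon, J. H., Kim, A., Kim, M., and Song, Y. Homomorphic encryption for arithmetic of approximate numbers. *ASIACRYPT*, 2017.
- Cheon, J. H., Kim, D., and Kim, D. Efficient homomorphic comparison methods with optimal complexity. *ASIACRYPT*, 2020.
- Cheon, J. H., Kim, W., and Park, J. H. Efficient homomorphic evaluation on large intervals. *IEEE TIFS*, 2022.
- Cho, W., Hanrot, G., Kim, T., Park, M., and Stehlé, D. Fast and accurate homomorphic softmax evaluation. *CCS*, 2024. arXiv:2410.11184.
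- Goldschmidt, R. E. *Applications of division by convergence*. Master's thesis, MIT, 1964.
- Kitaev, A. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.
- Ladner, R. E. and Fischer, M. J. Parallel prefix computation. *JACM*, 1980.
- Lee, S., Lee, G., Kim, J. W., Shin, J., and Lee, M.-K. HETAL: Efficient privacy-preserving transfer learning with homomorphic encryption. *ICML*, 2023. arXiv:2403.14111.
- Li, R., Wu, W., and Miao, W. COAST: Accurate and efficient homomorphic softmax via anchor error cancellation. arXiv:2612.00710, 2026.
- Mazzone, F., Everts, M., Hahn, F., and Peter, A. Efficient ranking, order statistics, and sorting under CKKS. *USENIX Security*, 2025. arXiv:2412.15126.
- Nisan, N. and Szegedy, M. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.
- Park, H., et al. CGF-Softmax: A cumulant-based softmax reformulation for efficient inference under homomorphic encryption. arXiv:2602.01621, 2026.
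- Paturi, R. On the degree of polynomials that approximate symmetric Boolean functions. *STOC*, 1992.
- Valiant, L. G. Parallelism in comparison problems. *SIAM J. Comput.*, 1975.
- Zimerman, I., et al. PowerSoftmax: Towards secure LLM inference over encrypted data. *AISTATS*, 2026.

## A. Softmax approximation

### A.1 Error analysis

In this subsection, implied constants do not depend on $\kappa$. We have $b+1\le\lambda$. The assumption $M\ge\ln(4c/\epsilon)$ gives $\lambda,T=O(M)$, so $T\le M/(4\omega)$ for small $\kappa$. Put $\eta_*=\omega/(400\lambda^2)$. An $\eta$-code of $a$ is *admissible* if $\eta\le\eta_*$ and $|a|\le M/(4\omega)$.

**Lemma A.1.** Let $\langle a\rangle,\langle a'\rangle$ be $\eta_*$-codes, and suppose $d=a-a'$ satisfies $|d|\le M/\omega$. For any $0<\zeta\le1/4$, the value $\mathsf{Cmp}_\zeta(\langle a\rangle,\langle a'\rangle)$ lies in $[0,1]$. It is at least $1-\zeta$ if $d\ge1$, and at most $\zeta$ if $d\le-1$.

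*Proof.* Let $G_0(d)$ be the value of $G$ for exact phases. It is odd in $d$. We first show that $G_0(d)\ge\omega/32$ for $1\le d\le M/\omega$.

Put $\theta_k=\omega_kd$, so that $0<\theta_0\le1$ and $\theta_b\ge\omega$. For exact phases, $s_k=\sin\theta_k$ and $q_k=\cos^2(\theta_k/2)$. With $\operatorname{sinc}y=(\sin y)/y$, the double-angle formula gives
$$\prod_{j<k}q_j=\frac{\operatorname{sinc}^2(\theta_k/2)}{\operatorname{sinc}^2(\theta_0/2)}.$$
The denominator lies in $(0,1]$. It therefore suffices to prove $\sum_kf(\theta_k)\ge\omega/32$, where $f(\theta)=\sin\theta\,\operatorname{sinc}^2(\theta/2)$. We have
$$f\ge0\text{ on }[0,\pi],\qquad f(\theta)\ge\frac8{\pi^2}\sin\theta\text{ on }[0,\pi/2],\qquad |f(\theta)|\le\frac4{\theta^2}.$$

If $\theta_b\le\pi/2$, every term is nonnegative and $f(\theta_b)\ge16\theta_b/\pi^3\ge\omega/2$. Otherwise some $\theta_k$ lies in $(\pi/4,\pi/2]$. Negative terms have $\theta_k>\pi$, and the angles double, so
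$$\sum_kf(\theta_k)\ge\frac{4\sqrt2}{\pi^2}-\frac4{\pi^2}\sum_{j\ge0}4^{-j}=\frac{4\sqrt2-16/3}{\pi^2}>\frac1{32}.$$

For the given codes, each $s_k$ and $q_k$ is within $3\eta_*$ of its exact value, which has modulus at most 1. The sum $G$ has at most $\lambda$ terms, each with at most $\lambda$ factors. Hence
$$|G-G_0|\le\lambda\big((1+3\eta_*)^\lambda-1\big)\le6\lambda^2\eta_*<\omega/64.$$
Thus $|G|\le2\lambda$. Also $G\ge\omega/64$ when $d\ge1$, and $G\le-\omega/64$ when $d\le-1$. Apply Lemma 2.1(1). ∎

**Lemma A.2.** Let $\langle a_j\rangle$ be $\eta$-codes. Let $\mu$ and $\sigma^2$ be the mean and variance of the $a_j$ under a probability vector $(p_j)$, and let $0\le\xi\le1$. Then $(1-\xi)\sum_jp_j\langle a_j\rangle$ is an $\eta'$-code of $(1-\xi)\mu$, where
$$\eta'=\eta+\tfrac12\omega^2\sigma^2+\xi(1+\omega|\mu|).$$

*Proof.* The first entry is correct by linearity. Apply $|\mathbf e(\theta)-1-\sqrt{-1}\,\theta|\le\theta^2/2$ with $\theta=\omega_k(a_j-\mu)$ and average over $j$. The linear terms cancel, so
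$$\Big|\sum_jp_j\mathbf e(\omega_ka_j)-\mathbf e(\omega_k\mu)\Big|\le\tfrac12\omega^2\sigma^2.$$
The errors in the input phases contribute at most $\eta$. Finally, $|(1-\xi)\mathbf e(\omega_k\mu)-\mathbf e(\omega_k(1-\xi)\mu)|\le\xi+\xi\omega|\mu|$. ∎

**Lemma A.3.** On admissible $\eta$-codes, the pair merge (2) returns an $(\eta+\omega^2)$-code of a number within 2 of $\mathsf{LSE}(a,a')$.

*Proof.* Let $d=|a-a'|\le M/\omega$. By Lemma A.1, either $d<1$ or the smaller number has weight at most $\delta$. The mean is therefore within $\max(1,\delta d)=1$ of $\max(a,a')$, and the variance is at most $\max(1,\delta d^2)=1$. Apply Lemma A.2 with $\xi=0$, and use $0\le\mathsf{LSE}(a,a')-\max(a,a')\le\ln2$. ∎

**Lemma A.4.** Let $2\le F\le c$, and let $\langle a_1\rangle,\dots,\langle a_F\rangle$ be admissible $\eta$-codes. Then $e^{-5}/4\le W\le A$ for an absolute constant $A$. The group merge (5) returns an $(\eta+O(\omega^2))$-code of a number within $O(1)$ of $L=\mathsf{LSE}(a_1,\dots,a_F)$.

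*Proof.* Put $X_{i\tau}=a_i+\tau-L$ and $p_i=e^{a_i-L}$. By admissibility and $\ln F\le T\le M/(4\omega)$, we have $|X_{i\tau}|\le M/\omega$, and Lemma A.1 applies to every comparison in (3).

*The sums $S_{i\tau}$.* Fix $i,j,\tau$, put $v=a_j-a_i-\tau$, and let $u$ be the inner sum in (3). Then $0\le u\le2$, and the comparison with index $\rho$ has difference $v+\rho$.

Terms with $v+\rho\le-1$ contribute at most $2\delta$ in total. The others have $e^{-\rho}<e^{v+1}$, so they contribute at most $e^{v+1}/(1-e^{-1})\le5e^v$.

For a lower bound, take $\rho=\max(0,\lceil1-v\rceil)$. Then $v+\rho\ge1$ and $e^{-\rho}\ge\min(1,e^{v-2})$. If $\rho<T$, then $u\ge e^{-\rho}/2$, and otherwise $e^{-\rho}\le e^{-T}$. Therefore
$$\tfrac12\min(1,e^{v-2})-e^{-T}\le u\le5e^v+2\delta.$$
Sum over $j$. Since $\sum_je^{a_j-a_i-\tau}=e^{-X_{i\tau}}$ and $y\mapsto\min(1,y)$ is subadditive on $[0,\infty)$,
$$\tfrac12\min(1,e^{-X_{i\tau}-2})-e^{-8}\le S_{i\tau}\le5e^{-X_{i\tau}}+2F\delta.$$
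In particular, $S_{i\tau}\ge1/4$ if $X_{i\tau}\le-2$, and $S_{i\tau}\le1/8$ if $X_{i\tau}\ge4$.

*The test.* The argument $y$ of $C_N$ in (4) lies in $[-1,1+1/(4N^2)]$, because $0\le S_{i\tau}\le2N^2$. From $1+h\le\cosh\sqrt{2h}$ and $C_N(\cosh\theta)=\cosh N\theta$, we get
$$-1\le C_N(y)\le\cosh(1/\sqrt2)<2.$$
So the argument of $\mathsf{Step}$ lies in $[-1,1]$.

If $S_{i\tau}\ge1/4$, then $y\le1$ and $C_N(y)\le1$. If $S_{i\tau}\le1/8$, then $C_N(y)\ge9/8$, since $C_N$ is convex on $[1,\infty)$ with $C_N(1)=1$ and $C_N'(1)=N^2$. Consequently $\psi_{i\tau}\in[0,1]$, and
$$\psi_{i\tau}\le\delta\ \text{ if }X_{i\tau}\le-2,\qquad\psi_{i\tau}\ge1-\delta\ \text{ if }X_{i\tau}\ge4.$$

*The weights.* Note that $w_{i\tau}=p_ie^{-X_{i\tau}}\psi_{i\tau}$. The indices with $p_i\ge1/(2F)$ have total mass at least $1/2$. For each of them, $\tau=\lceil L-a_i\rceil+4$ satisfies $0\le\tau<T$ and $4\le X_{i\tau}<5$. This gives $w_{i\tau}\ge e^{-5}p_i/2$, and hence $W\ge e^{-5}/4$.

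In the other direction,
$$\sum_{i,\tau}w_{i\tau}(1+X_{i\tau}^2)\le\sum_ip_i\sum_{\tau:\,X_{i\tau}>-2}e^{-X_{i\tau}}(1+X_{i\tau}^2)+2F\delta\Big(1+\frac{M^2}{\omega^2}\Big).$$
For fixed $i$, the numbers $X_{i\tau}$ are spaced by 1, so the inner sum is bounded by an absolute constant. The last term is at most 4. Let $A\ge1$ be an absolute bound for the right side. Then $W\le A$.

*The output.* Under the distribution $w_{i\tau}/W$, the second moment of $X_{i\tau}$ is at most $4e^5A$. The candidates $a_i+\tau$ therefore have mean $\mu=L+O(1)$ and variance $O(1)$. The coefficients in (5) equal $(1-\xi)w_{i\tau}/W$ for a common $\xi\le\delta$. Since $|\mu|\le M/\omega$, we have $\xi|\mu|\le1$ and $\xi(1+\omega|\mu|)\le\omega^2$. Lemma A.2 completes the proof. ∎

**Lemma A.5.** For some public $E=O(\log\lambda)$, steps 1–4 of Algorithm 1 produce an $\eta_*$-code of a number $a$ with
$$\mathsf{LSE}(\mathbf x)\le a\le\mathsf{LSE}(\mathbf x)+E.$$

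*Proof.* There are at most $g+\log\log c+1=O(\log\lambda)$ rounds. We claim that after $r$ rounds, every code is an $O((r+1)\omega^2)$-code of a number within $O(r)$ of the log-sum-exp of its block of inputs.

For $r=0$, this is Lemma 2.1(3). If the claim holds after $r$ rounds, the codes are admissible for small $\kappa$, because
$$O(\omega^2\log\lambda)\le\frac{\omega}{400\lambda^2},\qquad M+\ln c+O(\log\lambda)\le\frac M{4\omega}.$$
Lemma A.3 or A.4 then applies to the next round. It adds $O(\omega^2)$ to the phase error and, by the properties of $\mathsf{LSE}$ in Section 2.1, $O(1)$ to the error in the value. This proves the claim. Let $E/2$ be the resulting bound on the error in the last value. ∎

We can now bound the error of the output.

**Proposition A.6.** Algorithm 1 has $\ell_1$ error at most $\epsilon$ on $[-M,M]^c$.

*Proof.* Put $d_i=x_i-a\le0$. Both $|d_i|$ and $B$ are $O(M)$. For small $\kappa$, their sum is at most $M/\omega-1$, so Lemma A.1 applies to $\chi_i$ with difference $d_i+B+1$.

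If $d_i\ge-B$, then $\chi_i\ge1-\delta'$. Hence $y_i\in[-B,0]$ and $|y_i-d_i|\le\delta'B\le\alpha$.

If $d_i<-B$, then $y_i\le-B$, so $e^{y_i}$ and $e^{d_i}$ both lie in $(0,\alpha]$. Also $y_i\ge-B-2$, because either $|d_i+B|\le2$ or $\chi_i\le\delta'$.

In both cases $y_i\in[-B-2,0]$ and $|e^{y_i}-e^{d_i}|\le\alpha$. Lemma 2.1(3) gives $|v_i-e^{d_i}|\le2\alpha$, and $v_i\ge0$ because it is the square of a real number.

Let $Z=\sum_ie^{d_i}$, which lies in $[e^{-E},1]$ by Lemma A.5, and let $V=\sum_iv_i$. Then
$$\sum_i|v_i-e^{d_i}|\le2c\alpha\le\epsilon Z/4.$$
It follows that $V/2\in[e^{-E}/4,1]$ and
$$\sum_i\Big|\frac{v_i}V-\frac{e^{d_i}}Z\Big|\le\frac{|V-Z|}Z+\frac{\sum_i|v_i-e^{d_i}|}Z\le\frac\epsilon2.$$
Here $e^{d_i}/Z=\mathsf{Softmax}(\mathbf x)_i$. The factor $1-\xi$ in the final division adds at most $\epsilon/2$. ∎

### A.2 Packing and complexity

From here on, implied constants may depend on the fixed constant $\kappa$.

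**Fields.** Write slot indices with $m=\log c$ bits. A *field* $I$ is a set of consecutive bit positions. Let $\Sigma_Iv$ hold, in each slot, the sum of $v$ over all slots that agree with it outside $I$.

To compute $\Sigma_Iv$, successively add to the current vector its left rotation by $2^j$, for each $j\in I$. Then zero all slots whose $I$-bits are not all zero, and repeat the first step with right rotations. This is the column summation used in HETAL. It has size $O(|I|)$ and depth 1.

Masking before $\Sigma_I$ *selects* one value of the field and copies it along the field. For a single bit, selection has constant size and depth.

**Packed codes.** Set $z_k=0$ for $b<k<2^t$, which does not change $G$. For $0\le r\le t$, codes are *$r$-packed* if their phases occupy $2^{t-r}$ vectors, where vector $h$ holds $z_{h2^r+k}$ in the slots whose lowest $r$ bits represent $k$. One more vector holds the first entry, copied along those bits. The higher bits index different codes or copies of them.

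**Lemma A.7.** On $r$-packed codes, $\mathsf{Cmp}_\zeta$ has depth $O(\log\lambda+\log\log(1/\zeta))$ and size
$$O\big((r+1)2^{t-r}+\log\lambda+\log\log(1/\zeta)\big).$$
Its result is constant along the lowest $r$ bits.

*Proof.* The operation $(s,q)*(s',q')=(s+qs',qq')$ is associative. The number $G/(2\lambda)$ is the first entry of the ordered product of the pairs $(s_k/(2\lambda),q_k)$. Evaluate this product on a binary tree of height $t=O(\log\lambda)$.

At each level $j<r$, select both values of bit $j$ and combine them, at constant cost per vector. The remaining levels combine whole vectors and cost $O(2^{t-r})$ in total. Finish with Lemma 2.1(1). ∎

**Lemma A.8.** Suppose the codes are $t$-packed. Suppose also that above the lowest $t$ bits there are four disjoint fields: $I$ and $J$ of $\log F$ bits each, and two fields of $\log T$ bits each. Let $I$ index the members of a group, and let the input be constant along the other three fields.

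Then all groups can be merged simultaneously with size $O(\log F+\log\lambda)$ and depth $\frac12\log F+O(\log\lambda)$. The output is $t$-packed and constant along all four fields.

*Proof.* Let the four fields hold $i,j,\tau,\rho$. Masking the input to the slots with $i=j$ and applying $\Sigma_I$ places $\langle a_j\rangle$ at every position $(i,j,\tau,\rho)$. A shift by a public vector places $\langle a_i+\tau-\rho\rangle$ there. One call to Lemma A.7 now performs every comparison in (3), and $\log\log(1/\delta)=O(\log\lambda)$.

The sums in (3), in $W$, and in (5) take a constant number of field sums. We evaluate $C_N$ by $C_{2n}=2C_n^2-1$. Doubling is an addition, so this has depth $\log N\le\frac12\log F+1$ and size $O(\log F)$. The calls to $\mathsf{Step}$ and $\mathsf{Div}$ have size $O(\log\lambda)$. All other work is a constant number of slotwise operations. ∎

**Proof of Theorem 1 for exact runs.** First replace $M$ by $M+\ln(4c/\epsilon)$. This adds $O(\log\lambda+\log\log(1/\epsilon))$ to $\log M$. It replaces $\log^2\lambda$ by $O(\log^2\lambda+\log\log(1/\epsilon))$, and changes $\log(cM/\epsilon)$ by at most a constant factor. The assumption in Section 3.1 is therefore harmless, and Proposition A.6 gives the error bound. We count the cost of each step.

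*Step 1* has size $O(\lambda)$ and depth $\log M+O(\log\lambda)$ by Lemma 2.1(3). Its codes are 0-packed, and we keep a copy for step 5.

*Step 2.* In round $r=0,1,\dots$, the codes are $\min(r,t)$-packed. We select both values of bit $r$ and apply (2). The result is constant along bit $r$. If $r<t$, we use this bit to pack each two consecutive phase vectors into one, with two masks and an addition.

Each round has depth $O(\log\lambda)$, and there are at most $g=O(\log\lambda)$ rounds. The total depth is $O(\log^2\lambda)$. By Lemma A.7, the total size is
$$O\Big(\sum_{r<t}(r+1)2^{t-r}+g\log\lambda\Big)=O(2^t+\log^2\lambda)=O(\lambda).$$

*Step 3* is needed only if $m>g$. Bits $0,\dots,g-2$ hold the phase index and the fields for $\tau$ and $\rho$. In round $h=0,1,\dots$, let $I$ consist of the bits
$$g+2^h-1,\ \dots,\ \min(g+2^{h+1}-2,\ m-1),$$
and let $J$ consist of $|I|$ bits starting at bit $g-1$.

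Since $|I|\le2^h$, the field $J$ lies below $I$. The earlier rounds have made the codes constant along all bits from $t$ up to, but excluding, the first bit of $I$. Hence Lemma A.8 applies. The fields $I$ are disjoint, so $\sum\log F\le\log c$, and there are $O(\log\lambda)$ rounds. This step has size $O(\lambda)$ and depth at most $\frac12\log c+O(\log^2\lambda)$.

*Step 4.* We also unpack the last code, repeatedly splitting each vector by selection on its highest packed bit. This has size $O(2^t)$ and depth $O(t)$, and leaves a 0-packed copy of $\langle a\rangle$ in every slot.

*Steps 5–6 and the output.* We have $B=O(\log(c/\epsilon)+\log\lambda)$ and $E=O(\log\lambda)$. By Lemmas 2.1 and A.7 and one field sum, these steps have size $O(\log(cM/\epsilon))$ and depth $O(\log\lambda+\log\log(1/\epsilon))$.

Adding these costs gives the stated bounds. ∎

### A.3 Precision

We prove the last assertion of Theorem 1. In step 5, compute $y_i/M$ from the first entries of the codes. Multiply it by the public constant $M/2^n$ at the start of step 6. Every other public multiplier in the program has entries $O(1)$.

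In the exact run, both operands of every $\mathsf{Mult}$ have entries $O(1)$:

- Phases have modulus at most 2, and every encoded number is $O(M)$, so its first entry is $O(1)$.
- The partial $*$-products in Lemma A.7 are bounded by 2, because $(1+3\eta_*)^\lambda\le2$ and each $s_k$ is divided by $2\lambda$.
- The Chebyshev iterates lie in $[-1,2]$, and the operands within $\mathsf{Step}$ and $\mathsf{Exp}$ are bounded by 3.
- In $\mathsf{Div}$, each factor is at most 2 and each partial product is at most $y/Z\le1$.

All other vectors, including the partial sums inside $\Sigma_I$, have entries $O(cM)$.

Consider a run with noise $\nu$. Let $\Delta_j$ be the largest deviation from the exact run, over the input and the first $j$ results. As long as $\Delta_j\le1$, the bounds above give
$$\Delta_{j+1}\le O(\Delta_j)+O(cM\nu).$$
The only exception is the multiplication by $M/2^n$, where the first term is $O(M\Delta_j)$.

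The size is $s=O(\log(cM/\epsilon))$, so induction gives
$$\Delta_j\le2^{O(s)}cM^2\nu=(cM/\epsilon)^{O(1)}\nu\qquad(j\le s).$$
For $\nu=(\epsilon/cM)^C$ with $C$ large, this is at most $\epsilon/c$. That justifies the condition $\Delta_j\le1$ and bounds the additional $\ell_1$ error by $\epsilon$. ∎

## B. Lower bound

For a Boolean function $f$, let $\widetilde{\deg}(f)$ be the least degree of a real polynomial within $1/3$ of $f$ on all Boolean inputs. We use two published results.

- For every total Boolean function $f$, $\widetilde{\deg}(\mathsf{OR}_k\circ f)=\Omega(\sqrt k\,\widetilde{\deg}(f))$, where the $k$ copies of $f$ have disjoint inputs (Ben-David et al., 2018, Theorem 1).
- The majority function on $n$ bits has $\widetilde{\deg}(\mathsf{MAJ}_n)=\Omega(n)$ (Paturi, 1992).

**Proof of Theorem 2.** Let $P$ be the approximating polynomial and $d$ its degree. By taking real parts, we may assume that $P$ is real.

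*Range and dimension.* Put $H=\ln(10c)$, and let $n$ be the largest odd integer at most $M/H$. Then $n\ge M/(3H)$. For $u_2,\dots,u_c\in\{0,1\}^n$, substitute
$$x_1=0,\qquad x_j=H(2|u_j|-n)\in[-M,M],$$
where $|u_j|$ is the Hamming weight. This substitution is affine, so it does not increase the degree.

If every $u_j$ has majority 0, then $x_j\le-H$ for all $j\ge2$, and $\mathsf{Softmax}(\mathbf x)_1\ge10/11$. Otherwise some $x_j\ge H$, and $\mathsf{Softmax}(\mathbf x)_1\le1/11$. Thus $1-P$ approximates $\mathsf{OR}_{c-1}\circ\mathsf{MAJ}_n$ within $1/11+1/10<1/3$. The two cited results give
$$d=\Omega(n\sqrt{c-1})=\Omega(M\sqrt c/\log c).$$

*Accuracy.* We use the classical argument from a pole of the target function. Let $Q(y)=P(y,-\ln(c-1),\dots,-\ln(c-1))$. It approximates $1/(1+e^{-y})$ within $\epsilon$ on $[-1,1]$. The entire function $h(y)=(1+e^{-y})Q(y)-1$ satisfies $|h|\le4\epsilon$ on $[-1,1]$ and $h(\pi\sqrt{-1})=-1$.

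Put $\phi(w)=(w+w^{-1})/2$ and $R=\pi+\sqrt{\pi^2+1}$. Then $\phi$ maps the unit circle onto $[-1,1]$, and $\phi(R\sqrt{-1})=\pi\sqrt{-1}$. Since $|Q|\le2$ on $[-1,1]$, the maximum principle gives $|Q(\phi(w))|\le2|w|^d$ for $|w|\ge1$.

Hadamard's three-circle theorem for $h\circ\phi$, with radii $1,R,R^2$, now yields
$$1\le4\epsilon\cdot O(R^{2d}).$$
Since also $d\ge1$, we obtain $d=\Omega(\log(1/\epsilon))$.

The two estimates give the degree bound. The depth bound follows from $d\le2^D$ for a program of depth $D$. ∎
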